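\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\Large A Necessary and Sufficient Condition for the Asymptotic\\[4pt]
Normality of Weighted Rank Correlation Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine exactly when Spearman's rho, Blest's index and the weighted rank
correlation measures of Sanatgar, Dolati and Amini are asymptotically normal.
The copula need not be smooth and may vary arbitrarily with the sample size.
Normality holds if and only if the largest weighted squared rank difference is
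negligible in mean square, relative to the standard deviation of the weighted
distance between the rankings. For a fixed copula other than the two
Fr\'echet--Hoeffding bounds, the limit is either normal at rate $\sqrt n$ or a
nondegenerate weighted sum of chi-square variables at rate $n$. Every regular
copula belongs to the first case. For normal copulas with correlations
$\varrho_n\in[0,1)$, the condition reduces to $n^4(1-\varrho_n)\to\infty$.
\end{abstract}

\section{Introduction}
When two rankings of the same objects are compared, one end of the list is often
more important than the other. Blest \cite{Blest} modified Spearman's rho for
this purpose, and Genest and Plante \cite{GP} obtained the large-sample
distribution of his index. Sanatgar, Dolati and Amini \cite{SDA} placed both
indices in four families of \emph{weighted rank correlation} (WRC) measures.
Their main theorem says that each such measure $\nu_n$, with population value
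$\nu$, satisfies $\sqrt n(\nu_n-\nu)\to N(0,\sigma^2)$ when the copula is fixed
and has continuous partial derivatives in the sense of Segers \cite{Segers}.
They call these copulas regular.

Regularity can be removed by classical methods, such as the $U$-statistics of
Hoeffding \cite{Hoeffding} or the theory of Ruymgaart, Shorack and van Zwet
\cite{RSZ}. F\'eray, M\'eliot and Nikeghbali \cite{FMN} gave finer normal
approximations for rank pattern counts under any fixed copula, and Pohle, Wermuth
and Wei\ss{} \cite{PWW} treated the unweighted coefficients for discrete and
serially dependent data. These results give a nondegenerate limit only when
$\sigma>0$. For Spearman's rho, Pinelis \cite{Pinelis} found conditions on the
support which ensure this. Two questions remain: what happens when $\sigma=0$,
and how strong can the dependence be, relative to $n$, before the normal
approximation fails?

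This paper answers both questions for all four families. The main result,
Theorem~\ref{main}, is a necessary and sufficient condition for asymptotic
normality along an arbitrary sequence of copulas. For Spearman's rho, with ranks
$R_i,S_i$ and nonnegative population values, the condition reads
\begin{equation}\label{spear}
E\max_{i\le n}(R_i-S_i)^4=o\Big(\var\sum_{i=1}^n(R_i-S_i)^2\Big).
\end{equation}
We also identify the limit law for every fixed copula, by proving that the first
two terms of Hoeffding's expansion vanish together only at the
Fr\'echet--Hoeffding bounds. To our knowledge both results are new even for
Spearman's rho.

The closest analogues come from other settings. Hall \cite{Hall} and de Jong
\cite{deJong} gave sufficient conditions for the normality of degenerate
$U$-statistics with varying kernels. They require a contraction or fourth moment
condition, which has no counterpart in \eqref{spear}. Hladk\'y, Pelekis and
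\v{S}ileikis \cite{HPS} showed that clique counts in graphon random graphs have
only two nontrivial orders of fluctuation, and Bhattacharya, Chatterjee and
Janson \cite{BCJ} showed that this fails for some other subgraphs.

Section 2 writes the WRC measures as counts and compares them with the largest
rank difference. Section 3 studies the degeneracy of the population
coefficients. The limit theorems are proved in Section 4 and applied to
positively dependent alternatives in Section 5. Section 6 contains closing
remarks.

\section{The WRC Measures and the Largest Rank Difference}
Let $Z_i=(U_i,V_i)$, $1\le i\le n$, be a random sample from a copula $C$, with
ranks $(R_i,S_i)$. This covers every bivariate distribution with continuous
margins. We identify a copula with its probability measure, and write
$M(u,v)=\min(u,v)$, $W(u,v)=\max(u+v-1,0)$ and $\Pi(u,v)=uv$. An integer $p\ge1$
is fixed and $m=p+2$. The letters $K,c$ denote positive constants depending only
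on $p$, and $\|\cdot\|$ is the $L^2$ norm.

For the measures of \emph{lower type} put $x_i=n+1-R_i$, $y_i=n+1-S_i$ and $e=0$.
For those of \emph{upper type} put $x_i=R_i$, $y_i=S_i$ and $e=1$. A bar denotes
the reversed ranking, so $\bar y_i=n+1-y_i$. Define
\[
T(x,y)=\sum_{i=1}^n(x_i-y_i)(x_i-e)^p,\qquad
B(x,y)=\max_{i\le n}\,(x_i-y_i)^2(x_i+y_i)^{p-1},
\]
and
\[
t_n=T(x,y)+T(x,\bar y)=\sum_{i=1}^n(2i-n-1)(i-e)^p
=\frac{p\,n^{m}}{(p+1)(p+2)}\big(1+O(n^{-1})\big).
\]
For the two asymmetric measures let
\[
F^+=T(x,y),\quad B^+=B(x,y),\qquad F^-=T(x,\bar y),\quad B^-=B(x,\bar y).
\]
For the two symmetrized measures, average each of these four quantities with the
one obtained by interchanging $x$ and $y$. The measures $\nu^{(l)}_{n,p}$,
$\nu^{(u)}_{n,p}$, $\nu^{(s.l)}_{n,p}$ and $\nu^{(s.u)}_{n,p}$ of \cite{SDA} are
then all given by
\begin{equation}\label{def}
\nu_n=1-2F^+/t_n=2F^-/t_n-1 .
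\end{equation}
From now on $\nu_n$ is any one of them. For $p=1$ it is Spearman's rho, and
$F^+=\frac12\sum(R_i-S_i)^2$. Blest's index is $\nu^{(l)}_{n,2}$.

Call $(i,j)$ an \emph{inversion} if $x_i>x_j$ and $y_i<y_j$. The difference
$x_i-y_i$ is the number of inversions $(i,j)$ minus the number of inversions
$(j,i)$. Hence $T(x,y)$ is the sum over all inversions of
$w_{ij}=(x_i-e)^p-(x_j-e)^p$. It therefore counts the tuples
$(i,j,k_1,\dots,k_p)$, with repetitions allowed, such that
\begin{equation}\label{tuple}
(i,j)\text{ is an inversion}\quad\text{and}\quad
x_j-e<\max_r x_{k_r}\le x_i-e .
\end{equation}
Write $(F,B)$ for $(F^+,B^+)$ or $(F^-,B^-)$. Call a pair of observations
\emph{contrary} if it is discordant (for the sign $+$) or concordant (for the
sign $-$). Grouping tuples by their sets of indices gives
\begin{equation}\label{count}
F=\sum_{I\subset\{1,\dots,n\},\ 2\le|I|\le m}f(Z_I),\qquad 0\le f\le K .
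\end{equation}
Here $f$ is symmetric, depends only on the relative ranks of its arguments, and
vanishes unless they include a contrary pair. Put
\[
d_i=\sum_{I\ni i}f(Z_I),\qquad d^*=\max_i d_i,\qquad
d_{ij}=\sum_{I\ni i,j}f(Z_I),\qquad H=\Big(\sum_{i<j}d_{ij}^2\Big)^{1/2}.
\]

\begin{lemma}\label{ranks}
For all rankings and all $0<\eta\le1$,
\[
B\le Kd^*,\qquad F\le KnB,\qquad d^*\le K(\eta^{-4}B+\eta H).
\]
\end{lemma}

\begin{proof}
Since all terms are nonnegative, it suffices to treat $F=T(x,y)$ and $B=B(x,y)$.
We may assume $x\ne y$, so that $B\ge1$. An inversion with gap $g=x_i-x_j$
satisfies
\[
g(x_i/2)^{p-1}\le w_{ij}\le p\,g\,x_i^{p-1}.
\]
Let $l$ attain the maximum in $B$ and let $D=|x_l-y_l|$. If $x_l>y_l$, there are
at least $D$ inversions $(l,j)$. Their gaps are distinct, so
$d_l\ge c\sum_{g\le D}g\,x_l^{p-1}\ge cB$. If $x_l<y_l$, there are at least $D$
inversions $(i,l)$, so $d_l\ge c\sum_{g\le D}g(x_l+g)^{p-1}\ge cB$. This proves
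the first inequality.

For an inversion with gap $g$, either $x_i-y_i\ge g/2$ or $y_j>y_i>x_i-g/2$. In
the second case $y_j-x_j>g/2$ and $y_j>x_i/2$. In both cases
\begin{equation}\label{gap}
g^2x_i^{p-1}\le KB .
\end{equation}
Thus the inversions with a given first index have total weight at most $KB$,
which proves the second inequality.

Now fix any $l$ and count the tuples \eqref{tuple} that contain $l$. Necessarily
$x_l\le x_i$. Among the inversions with $x_j\le x_l\le x_i$, if there are any,
let $(i_0,j_0)$ have the largest gap $g_0$. There are at most $(g_0+1)^2$ of
them, at most $2g_0$ of them involve $l$, and all have
$x_i\le x_l+g_0\le2x_{i_0}$. Each contributes at most $pg_0x_i^{p-1}$ tuples if
it involves $l$, and at most $px_i^{p-1}$ otherwise. By \eqref{gap} their total
contribution is at most $KB$. If instead $x_l<x_j$, the maximum in \eqref{tuple}
is attained at an index other than $l$. Such an inversion contributes at most
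$p^2gx_i^{p-2}\le Kw_{ij}/x_i$ tuples. Hence
\[
d^*\le KB+K\sum_{\text{inversions}}w_{ij}/x_i .
\]
Let $L\ge1$. The inversions with $x_i\le L$ contribute at most $KL^{p+1}$ to the
last sum. For the others use $w_{ij}\le d_{ij}$, the Cauchy--Schwarz inequality
and \eqref{gap}. They contribute at most
\[
KH\Big(\sum_{k>L}B^{1/2}k^{-(p-1)/2}k^{-2}\Big)^{1/2}\le KH\,(B/L^{p+1})^{1/4}.
\]
The choice $L^{p+1}=\eta^{-4}B$ completes the proof.
\end{proof}

\section{Weighted Correlation Coefficients and Their Degeneracy}
Let $\omega(u)=2(p+1)(p+2)(1-u)^{p-1}$ for the lower type, and
$\omega(u)=2(p+1)(p+2)u^{p-1}$ for the upper type. Put $(a,b)=(\omega,0)$ for an
asymmetric measure and $(a,b)=(\omega/2,\omega/2)$ for a symmetrized one. The
population coefficient is
\[
\nu(C)=\int_0^1\!\!\int_0^1\{a(u)+b(v)\}\{C(u,v)-uv\}\,du\,dv
=\int J\,dC-\int J\,d\Pi,
\]
where $J(u,v)=v\int_0^ua+u\int_0^vb$. Subscripts on $J$ denote partial
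derivatives. Note that $a>0$ on $(0,1)$ and $b\ge0$, so $J_{12}>0$ on the open
square.

Define the kernel $h=1-2f/(p\cdot p!)$ of degree $m$, where $f$ is taken with the
sign $+$. By \eqref{def} and \eqref{count}, $\nu_n$ differs from the
$U$-statistic with kernel $h$ by a linear combination of bounded $U$-statistics
with coefficients $O(n^{-1})$. The Glivenko--Cantelli theorem and the law of
large numbers applied to \eqref{def} give $\nu_n\to\nu(C)$, so
$\nu(C)=\int h\,dC^m$. Put
\begin{align*}
\psi_1(z)&=m\{Eh(z,Z_2,\dots,Z_m)-\nu(C)\},\qquad
\sigma^2(C)=\int\psi_1^2\,dC,\\
\psi_2(z,z')&=m(m-1)\{Eh(z,z',Z_3,\dots,Z_m)-\nu(C)\}
-(m-1)\{\psi_1(z)+\psi_1(z')\}.
\end{align*}
Hoeffding's decomposition gives
\begin{equation}\label{hoeff}
n(\nu_n-E\nu_n)=\sum_i\psi_1(Z_i)+\frac1n\sum_{i<j}\psi_2(Z_i,Z_j)+r_n,
\qquad\|r_n\|\le K/\sqrt n,
\end{equation}
and we have
\begin{equation}\label{moments}
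|E\nu_n-\nu(C)|\le K/n,\qquad |n\sd(\nu_n)-\sqrt n\,\sigma(C)|\le K .
\end{equation}
These bounds are uniform in $C$. They also hold for any law $\mu$ with continuous
margins, with $\nu(\mu)=\int h\,d\mu^m$.

Moving $z$ by $\epsilon$ changes its ranks among $Z_2,\dots,Z_m$ with probability
at most $K\epsilon$. Thus $\psi_1$ is Lipschitz with constant $K$. Also, $h$ is
bounded and is continuous where there are no ties. Hence $\nu(C)$ and
$\sigma(C)$ are continuous on the set of copulas, which is compact under weak
convergence. The same holds for the probability of a contrary pair.

We compute $\psi_1$ and $\psi_2$ by perturbing $C$, as is done for pattern
densities at the independence copula in \cite{Chan}. Let $\varphi$ be bounded
with $\int\varphi\,dC=0$, and let $d\mu_\epsilon=(1+\epsilon\varphi)\,dC$. Then
\begin{equation}\label{tilt}
\nu(\mu_\epsilon)=\nu(C)+\epsilon\int\psi_1\varphi\,dC
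+\tfrac12\epsilon^2q_C(\varphi)+O(\epsilon^3),
\end{equation}
where the constant in the error depends only on $p$ and $\sup|\varphi|$, and
\[
q_C(\varphi)=\int\psi_2(z,z')\varphi(z)\varphi(z')\,dC^2
=m(m-1)\int h\,\varphi(z_1)\varphi(z_2)\,dC^m .
\]
Put $\phi_1(u)=E[\varphi(Z);U\le u]$ and $\phi_2(v)=E[\varphi(Z);V\le v]$. The
margins of $\mu_\epsilon$ are $u+\epsilon\phi_1(u)$ and $v+\epsilon\phi_2(v)$, so
we also have
\begin{equation}\label{tiltJ}
\nu(\mu_\epsilon)=\int J(u+\epsilon\phi_1(u),v+\epsilon\phi_2(v))
(1+\epsilon\varphi)\,dC-\int J\,d\Pi .
\end{equation}
Let $\Sigma$ be the support of $C$. Comparing first derivatives in \eqref{tilt}
and \eqref{tiltJ}, and using continuity, we obtain
\begin{equation}\label{psi}
\psi_1(u,v)=J(u,v)-\alpha_1(u)-\alpha_2(v)+\text{const}\qquad\text{on }\Sigma,
\end{equation}
where $\alpha_1(u)=E[J_1(Z);U\le u]$ and $\alpha_2(v)=E[J_2(Z);V\le v]$ are
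Lipschitz.

\begin{theorem}\label{atomic}
If $\sigma(C)=0$, then for almost every $u$ the law of $V$ given $U=u$ is purely
atomic. In particular, $\sigma(C)>0$ for every regular copula.
\end{theorem}

\begin{proof}
The right side $G$ of \eqref{psi} vanishes on $\Sigma$. Consider the points of
$\Sigma\cap(0,1)^2$ at which $\alpha_1'(u)$ and $\alpha_2'(v)$ exist. They have
full measure, and $G$ is differentiable at each of them. Those with $G_2\ne0$ are
isolated in their vertical section of $\Sigma$. Since $J_{12}>0$, each vertical
section contains at most one with $G_1=0$. It remains to show that the set $N$ of
those with $G_1\ne0=G_2$ has measure zero.

For $(u,v)\in N$ we have $|u'-u|=o(|v'-v|)$ as $(u',v')\to(u,v)$ in $\Sigma$.
Split $N$ according to an integer $k$ such that $|u'-u|\le|v'-v|$ within distance
$1/k$, and then into pieces of diameter less than $1/k$. Each of the countably
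many pieces lies on the graph $u=\chi(v)$ of a Lipschitz function. Moreover
$\chi'(v)=0$ at every non-isolated ordinate $v$ of the piece where the derivative
exists. Hence the abscissas of the piece form a Lebesgue null set, and $C(N)=0$.

For a regular copula the conditional distribution function
$\partial C/\partial u$ is continuous in $v$, so there are no atoms.
\end{proof}

The next theorem rules out degeneracy of higher order.

\begin{theorem}\label{rigid}
If $\psi_1=0$ $C$-almost everywhere and $\psi_2=0$ $C^2$-almost everywhere, then
$C=M$ or $C=W$.
\end{theorem}

\begin{proof}
\emph{Step 1: an identity on the support.} Let $r(u)=E(V\mid U=u)$,
$\tilde r(v)=E(U\mid V=v)$ and $d\Lambda=\{a(u)+b(v)\}\,dC$. Define the
continuous functions
\[
P(u,v)=va(u)+\int_0^vb-\int_0^ua'r,\qquad
Q(u,v)=ub(v)+\int_0^ua-\int_0^vb'\tilde r,
\]
and $L(u,v)=\Lambda([u,1]\times[v,1])$. Differentiating \eqref{tiltJ} twice gives
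\begin{align*}
q_C(\varphi)&=2\int(J_1\phi_1+J_2\phi_2)\varphi\,dC
+\int(J_{11}\phi_1^2+2J_{12}\phi_1\phi_2+J_{22}\phi_2^2)\,dC\\
&=2\int(P\phi_1+Q\phi_2)\varphi\,dC+2\int\phi_1\phi_2\,d\Lambda .
\end{align*}
Here we integrated $\int J_{11}\phi_1^2\,dC=\int_0^1a'r\phi_1^2$ by parts, using
$\phi_1(0)=\phi_1(1)=0$, and did the same for $J_{22}$. Since
$\phi_1(u)=\frac12E[\sgn(u-U)\varphi(Z)]$, and similarly for $\phi_2$, the form
$q_C$ has the symmetric kernel
\begin{align*}
\Psi(z,z')={}&\tfrac12\sgn(u'-u)\{P(z')-P(z)\}
+\tfrac12\sgn(v'-v)\{Q(z')-Q(z)\}\\
&+L(u,v')+L(u',v).
\end{align*}
By assumption $q_C(\varphi)=0$ for all centered $\varphi$. By polarization,
$\Psi(z,z')=\gamma(z)+\gamma(z')$ almost everywhere, where
$\gamma(z)=\int\Psi(z,\cdot)\,dC-\frac12\int\Psi\,dC^2$. The function $\gamma$ is
continuous by dominated convergence. The kernel $\Psi$ is continuous at pairs
that differ in both coordinates and at pairs $(z,z)$. So the identity holds at
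all such pairs in $\Sigma^2$, and the case $z=z'$ gives $\gamma=L$ on $\Sigma$.

Write $[z,z']$ for the rectangle with opposite corners $z$ and $z'$. We have
shown that
\begin{equation}\label{rel}
\sgn(v'-v)\{P(z')-P(z)\}+\sgn(u'-u)\{Q(z')-Q(z)\}=2\Lambda[z,z']
\end{equation}
whenever $z,z'\in\Sigma$ differ in both coordinates. If $z''\in\Sigma$ is
interior to $[z,z']$, then \eqref{rel} gives
$\Lambda[z,z']=\Lambda[z,z'']+\Lambda[z'',z']$. The other two open subrectangles
with corner $z''$ thus miss $\Sigma$. Consequently,
\begin{equation}\label{mono}
\text{in the interior of $[z,z']$, the set $\Sigma$ is monotone in the same
direction as $z,z'$.}
\end{equation}

\emph{Step 2: four extreme points.} Take a dense sequence in $\Sigma$ without
ties in either coordinate; almost every infinite sample will do. Among its first
$k$ terms let $z^S,z^N,z^W,z^E$ be the lowest, highest, leftmost and rightmost.
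By \eqref{rel},
\begin{align*}
(P+Q)(z^N)-(P+Q)(z^W)&=2\Lambda[z^W,z^N],\\
(P+Q)(z^E)-(P+Q)(z^S)&=2\Lambda[z^S,z^E],\\
(Q-P)(z^S)-(Q-P)(z^W)&=2\Lambda[z^W,z^S],\\
(Q-P)(z^E)-(Q-P)(z^N)&=2\Lambda[z^N,z^E].
\end{align*}
These equations remain true when two of the points coincide. Along a subsequence
the four points converge, in the order listed, to points $(u_0,0)$, $(u_1,1)$,
$(0,v_0)$, $(1,v_1)$ of $\Sigma$. Let $X$ be the interval between $u_0$ and
$u_1$, and $Y$ the interval between $v_0$ and $v_1$. The limiting rectangles are
\[
[0,u_1]\times[v_0,1],\quad[u_0,1]\times[0,v_1],\quad
[0,u_0]\times[0,v_0],\quad[u_1,1]\times[v_1,1].
\]
Their interiors cover each point of $X\times Y$ at most twice and every other
point at most once. Adding the four equations and passing to the limit, we get
\[
P(u_1,1)-P(u_0,0)+Q(1,v_1)-Q(0,v_0)\le\int_0^1(a+b)+\int_Xa+\int_Yb .
\]
This says that $\Gamma_1+\Gamma_2\le0$, where
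\[
\Gamma_1=a(u_1)-\int_{u_0}^{u_1}a'r-\int_Xa,\qquad
\Gamma_2=b(v_1)-\int_{v_0}^{v_1}b'\tilde r-\int_Yb .
\]

\emph{Step 3: both terms are nonnegative.} Suppose $u_0<u_1$. Applying
\eqref{mono} to $z^S,z^N$ and passing to the limit shows that $\Sigma$ is
nondecreasing in $(u_0,u_1)\times(0,1)$. Hence $V=r(U)$ almost surely on this
strip, for a version of $r$ that is nondecreasing there. The margins are uniform,
so $r(u')-r(u)\ge u'-u$ for $u_0<u<u'<u_1$. There is therefore a nonnegative
measure $\zeta$ on $[u_0,u_1]$, of total mass $1-(u_1-u_0)$, whose distribution
function equals $r(u)-(u-u_0)$ almost everywhere. Integration by parts gives
\[
\Gamma_1=\int a\,d\zeta\ge0 .
\]
The case $u_0>u_1$ reduces to this one by the reflection $u\mapsto1-u$, applied
also to $a$. If $u_0=u_1$, then $\Gamma_1=a(u_1)\ge0$. In the same way
$\Gamma_2\ge0$. Thus $\Gamma_1=0$.

\emph{Step 4: the case of equality.} If $u_0<u_1$, then $\zeta$ has no mass in
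$(0,1)$. An atom at $0$ would mean $u_0=0$ and $r(0+)>0$, which contradicts
$(u_0,0)\in\Sigma$. An atom at $1$ would contradict $(u_1,1)\in\Sigma$ in the
same way. So $\zeta=0$, $X=[0,1]$ and $C=M$. If $u_0>u_1$, reflection gives
$C=W$.

It remains to exclude $u_0=u_1$. In this case $a(u_0)=0$, so $u_0\in\{0,1\}$. Let
$\Delta P$ and $\Delta Q$ be the increments of $P$ and $Q$ from the corner
$(u_0,0)$ to the corner $(u_0,1)$. Apply \eqref{rel} to one of these corners and
to points of $\Sigma\cap(0,1)^2$ tending to the other. The two choices give
$\Delta P+\Delta Q=0$ and $\Delta P-\Delta Q=0$. Hence $\int_0^1b=\Delta P=0$,
that is, $b=0$. Now \eqref{psi}, with the strictly increasing function
$A(u)=\int_0^ua$, gives
\[
\psi_1(u_0,1)-\psi_1(u_0,0)=A(u_0)-\int_0^1A\ne0 .
\]
This is impossible, because $\psi_1$ vanishes on $\Sigma$.
\end{proof}

\begin{example}\label{shift}
Degeneracy of the first order does occur for each measure. Let $C_t$ be the law
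of $(U,\,U+t \bmod 1)$. Then $\nu(C_t)$ is a polynomial in $t$ which equals $1$
at $t=0$ and $t=1$, so it has a critical point $t\in(0,1)$. Reweighting $C_t$ by
$1+\epsilon\varphi$ gives a law with copula $C_{t'}$, where $t'-t=O(\epsilon)$.
Hence \eqref{tilt} gives $\sigma(C_t)=0$. For Spearman's rho $t=1/2$ and
$\nu_n=1-6N(n-N)/(n^2-1)$, where $N$ is binomial with parameters $n$ and $1/2$.
Thus $n(\nu_n+\frac12)\to\frac32\chi_1^2$ in distribution.
\end{example}

\section{The Asymptotic Distributions}
Let the sample of size $n$ now come from a copula $C_n\notin\{M,W\}$. Then
$\var\nu_n>0$ for $n\ge2$. Indeed, concordant and discordant pairs both have
positive probability, so neither $\nu_n=1$ nor $\nu_n=-1$ is certain. One of
these events has positive probability, since every sufficiently large sample
contains a monotone subsample of size $n$. We call $\nu_n$
\emph{asymptotically normal} if
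\[
(\nu_n-E\nu_n)/\sd(\nu_n)\to N(0,1)\quad\text{in distribution}.
\]
In this section $(F,B)$ carries the sign $+$ if $\nu(C_n)\ge0$, and the sign $-$
otherwise. We write
\[
s=\sd(F),\qquad\theta=EF/n,\qquad\kappa=\Pr(Z_1,Z_2\text{ are contrary}).
\]

We use two standard results. The first is the Efron--Stein inequality
\cite[Theorem 3.1]{BLM}. For a square integrable function $Y$ of independent
variables, $\var Y\le\sum_iE(Y-Y^{(i)})_+^2$, where $Y^{(i)}$ is obtained by
resampling the $i$th variable. Also $\var Y\le\sum_iE(Y-Y_i)^2$ for any functions
$Y_i$ not depending on the $i$th variable. The second is McLeish's theorem
\cite[Theorem 2.3]{McLeish}. It implies that if a martingale difference array
satisfies $E\max_jX_{nj}^2\to0$ and $\sum_jX_{nj}^2\to1$ in probability, then
$\sum_jX_{nj}\to N(0,1)$.

Four lemmas precede the main theorem.

\begin{lemma}\label{mom}
For $n\ge n_0(p)$,
\[
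\|d_1\|\le K(s/\sqrt n+\theta),\qquad\|H\|\le K(s+\theta),\qquad
\theta\le K\sqrt\kappa\,(s+\theta).
\]
\end{lemma}

\begin{proof}
Let $E_i$ denote integration over $Z_i$ alone. We have $(1-E_1)d_1=(1-E_1)F$ and
$(1-E_1)(1-E_2)d_{12}=(1-E_1)(1-E_2)F$. Each Hoeffding component of $F$ involves
at most $m$ observations, so symmetry gives
\[
\|(1-E_1)d_1\|\le s\sqrt{m/n},\qquad\|(1-E_1)(1-E_2)d_{12}\|\le ms/n .
\]
Let a superscript $(r)$ restrict a sum to $|I|=r$. Consider the Hoeffding
components of $F^{(r)}$, $d_1^{(r)}$ and $d_{12}^{(r)}$ indexed by a set $A$.
Each is one and the same function of $Z_A$, multiplied by the number of sets
$I\supset A$ in the sum. Requiring $I$ to contain one more index multiplies that
number by at most $m/n$. Together with the Efron--Stein inequality and $f\ge0$,
this gives
\[
\sd(E_1d_1^{(r)})\le\frac mn\sd(F^{(r)})\le\frac m{\sqrt n}\|d_1\|,\qquad
\|E_2d_{12}^{(r)}\|\le\frac mn\|d_1\| .
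\]
Since $Ed_1\le m\theta$, we obtain
$\|d_1\|\le s\sqrt{m/n}+m^2\|d_1\|/\sqrt n+m\theta$. This proves the first bound.
Next,
\[
\|d_{12}\|\le ms/n+3\|E_2d_{12}\|\le K(s+\theta)/n,
\]
which proves the second. Finally, $F$ is at most the sum of $d_{ij}$ over the
contrary pairs. Hence $n\theta\le n^2\sqrt\kappa\,\|d_{12}\|$, which proves the
third.
\end{proof}

The next proof bounds the operator norm of a matrix of second differences, an
idea from second order Poincar\'e inequalities \cite{Chatterjee}. Averaging over
random subsamples, used here and in Lemma~\ref{nec}, is a standard device in
decoupling; see \cite{delaPena}.

\begin{lemma}\label{suff}
If $\|d^*\|=o(s)$, then $\nu_n$ is asymptotically normal.
\end{lemma}

\begin{proof}
Let $(Z_i')$ and $(Z_i'')$ be two further independent samples of size $n$. Let
$\hat d$ be the analogue of $d^*$ for the pooled $3n$ points. For $n\ge3m$, a
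uniformly chosen subsample of size $n$ contains any given set of at most $m$
points with probability at least $4^{-m}$. So $\hat d$ is at most $4^m$ times the
average of $d^*$ over these subsamples, and $\|\hat d\|\le4^m\|d^*\|=o(s)$.

Let $E''$ denote integration over the third sample. The martingale differences of
$F$ are
\[
X_j=E''\{F(Z_1,\dots,Z_j,Z''_{j+1},\dots,Z''_n)
-F(Z_1,\dots,Z_{j-1},Z''_j,\dots,Z''_n)\}.
\]
The terms of \eqref{count} with $j\notin I$ cancel, so
$\max_j|X_j|\le E''\hat d$. Let $X_j^{(i)}$ be $X_j$ with $Z_i$ replaced by
$Z_i'$, and put $a_{ij}=X_j-X_j^{(i)}$. Only terms with $i,j\in I$ survive in
$a_{ij}$. Thus $|a_{ij}|\le4E''\hat d_{ij}$, where $\hat d_{ij}$ is the sum of
$f$ over the subsets of the pooled sample in which the subscripts $i$ and $j$
both occur.

All row and column sums of $(\hat d_{ij})$ are at most $3m\hat d$. By Schur's
test, the matrix $(a_{ij})$ has operator norm at most $12mE''\hat d$. Put
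$Y=(\sum_jX_j^2)^{1/2}$. When $Y>0$, the Cauchy--Schwarz inequality gives
$Y-Y^{(i)}\le\sum_ja_{ij}X_j/Y$. Therefore
\[
\var Y\le E\sum_i(Y-Y^{(i)})_+^2\le(12m)^2\|\hat d\|^2=o(s^2).
\]
Since $EY^2=s^2$, it follows that $Y/s\to1$ in probability. McLeish's theorem
applies to $X_j/s$.
\end{proof}

The converse rests on the familiar fact that Poisson tails are heavier than
normal tails.

\begin{lemma}\label{nec}
If $\nu_n$ is asymptotically normal and $\theta=o(s)$, then $\|d^*\|=o(s)$.
\end{lemma}

\begin{proof}
Divide $f$ by $s$, so that $s=1$. Write $F(A)$ for the sum \eqref{count} over
$I\subset A$, and put $G_k=F(\{1,\dots,n-k\})-EF$. By Lemma~\ref{mom},
$\|G_k-G_0\|\le k\|d_1\|\to0$. So for each fixed $k$ we have $G_k\to N(0,1)$ and
$EG_k^2\to1$. In particular, $G_k^2$ is uniformly integrable.

Let $A=\{1,\dots,\lfloor n/2\rfloor\}$ and $\ell=n-|A|$. Let $D(z)$ be the
increase in $F(A)$ when a point $z$ is added to $Z_A$, and put
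$D_A^*=\max_{i\notin A}D(Z_i)$. We claim that for $t>0$ and $1\le k\le\ell$,
\begin{equation}\label{tail}
\Pr(D_A^*>t)^k\le4(2k)^k\Pr(G_0>kt/2)+4\Pr(G_k<-kt/2).
\end{equation}
Fix $Z_A$, and let $\alpha$ and $\beta$ be the conditional probabilities of the
two events on the right. Put $\tau=\min\{1,2\ell\,C_n(D>t)\}$, so that
$\Pr(D_A^*>t\mid Z_A)\le\tau$. Since $C_n$ has no atoms, there is a set
$\Omega\subset\{D>t\}$ of measure $\tau/(2\ell)$.

For each $k$-set $I\subset A^c$ consider the event that
\[
\{i\notin A:Z_i\in\Omega\}=I\quad\text{and}\quad F(I^c)-EF\ge-kt/2 .
\]
These events are disjoint. By independence and a union bound, each has
conditional probability at least $(\tau/(2\ell))^k(\frac12-\beta)$. Each implies
$G_0>kt/2$, because $F\ge F(I^c)+\sum_{i\in I}D(Z_i)$. As
$\binom\ell k\ge(\ell/k)^k$, we get $\alpha\ge(\tau/(2k))^k(\frac12-\beta)$.
Treating $\beta<1/4$ and $\beta\ge1/4$ separately gives
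$\tau^k\le4(2k)^k\alpha+4\beta$. Taking expectations and using Jensen's
inequality proves \eqref{tail}.

By \eqref{tail}, $\limsup_n\Pr(D_A^*>t)\le16k\exp(-kt^2/8)$ for every $k$. Hence
$D_A^*\to0$ in probability. The case $k=1$ shows that $(D_A^*)^2$ is uniformly
integrable, so $\|D_A^*\|\to0$.

Finally, choose $A$ uniformly among the sets of size $\lfloor n/2\rfloor$. If
$i\in I$, $|I|\le m$ and $n$ is large, then $I\setminus A=\{i\}$ with probability
at least $3^{-m}$. So $d^*$ is at most $3^m$ times the average of $D_A^*$ over
$A$, and $\|d^*\|\to0$.
\end{proof}

\begin{lemma}\label{heavy}
Suppose that, along a subsequence, $C_n\to C\notin\{M,W\}$ and $n\sigma^2(C_n)$
is bounded. Then $\nu_n$ is not asymptotically normal.
\end{lemma}

\begin{proof}
We work along the subsequence, with constants $K'$ independent of $n$ and of the
parameter $t$ below. By continuity $\sigma(C)=0$. By Theorem~\ref{rigid} and the
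density of continuous functions in $L^2(C)$, there is a continuous centered
$\varphi$ with $q=q_C(\varphi)\ne0$. Put $\varphi_n=\varphi-\int\varphi\,dC_n$.
Then $q_{C_n}(\varphi_n)\to q$ by weak convergence.

Fix $t>0$. Let $d\mu_n=(1+t\varphi_n/\sqrt n)\,dC_n$ and
$\xi_n=n(\nu_n-E_{C_n}\nu_n)$. The functions $\psi_1$ for $\mu_n$ and $C_n$
differ uniformly by at most $K't/\sqrt n$, and $0\le\mu_n\le2C_n$ for large $n$.
So $\sqrt n\,\sigma(\mu_n)\le K'(1+t)$. By \eqref{moments} and \eqref{tilt}, for
large $n$,
\[
|E_{\mu_n}\xi_n-qt^2/2|\le K'(1+t),\qquad\sd_{\mu_n}(\xi_n)\le K'(1+t).
\]
If $t$ is large, Chebyshev's inequality shows that $|\xi_n|>|q|t^2/4$ has
probability at least $1/2$ under $\mu_n$. The likelihood ratio of the samples has
second moment $(1+t^2n^{-1}\int\varphi_n^2\,dC_n)^n\le\exp(K't^2)$. By the
Cauchy--Schwarz inequality,
\[
\liminf_n\ {\Pr}_{C_n}\big(|\xi_n|>|q|t^2/4\big)\ge\tfrac14\exp(-K't^2).
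\]
Under $C_n$, however, $\sd(\xi_n)$ is bounded by \eqref{moments}. Asymptotic
normality would make the left side at most $2\exp(-t^4/K')$. For large $t$ this
is a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $p\ge1$, let $\nu_n$ be any of the four WRC measures, and let
$C_n\notin\{M,W\}$ be an arbitrary sequence of copulas. Take
$(F,B)=(F^+,B^+)$ if $\nu(C_n)\ge0$, and $(F,B)=(F^-,B^-)$ otherwise.
\begin{itemize}
\item[(a)] The measure $\nu_n$ is asymptotically normal if and only if
\begin{equation}\label{crit}
EB^2=o(\var F).
\end{equation}
\item[(b)] If $n\sigma^2(C_n)\to\infty$, then \eqref{crit} holds and
$\sqrt n\,\{\nu_n-\nu(C_n)\}/\sigma(C_n)\to N(0,1)$. When
$\limsup|\nu(C_n)|<1$, the condition $n\sigma^2(C_n)\to\infty$ is also necessary
for asymptotic normality.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Assume \eqref{crit}. Lemma~\ref{ranks} gives $\theta\le K\|B\|=o(s)$, so
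$\|H\|\le Ks$ for large $n$ by Lemma~\ref{mom}. By Lemma~\ref{ranks} again,
$\limsup\|d^*\|/s\le K\eta$ for every $\eta\in(0,1]$. Lemma~\ref{suff} gives
asymptotic normality.

Conversely, assume asymptotic normality. By Lemma~\ref{nec} and the bound
$B\le Kd^*$, it is enough to prove that $\theta=o(s)$. Suppose not. Along a
subsequence we then have $s=O(\theta)$, $C_n\to C$, and a constant sign. Take the
sign to be $+$; for the other sign interchange $M$ and $W$.

Since $\nu(C)\ge0$, we have $C\ne W$. If $C=M$, then $\kappa\to0$, and the last
bound of Lemma~\ref{mom} gives $\theta=o(\theta)$. This is impossible because
$\theta>0$. Thus $C\notin\{M,W\}$. Since $F\le t_n$,
\[
n\sd(\nu_n)=2ns/t_n=O(n\theta/t_n)=O(1).
\]
So $n\sigma^2(C_n)$ is bounded by \eqref{moments}, which contradicts
Lemma~\ref{heavy}.

(b) We always have $B\le Kn^{m-1}$. If $n\sigma^2(C_n)\to\infty$, then
$s/n^{m-1}\to\infty$ by \eqref{moments}, so \eqref{crit} holds. The bounds
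\eqref{moments} also justify the change of centering and scale. The last
assertion follows from compactness and Lemma~\ref{heavy}.
\end{proof}

For $p=1$ and the sign $+$, condition \eqref{crit} is \eqref{spear}.

\begin{corollary}\label{fixed}
For a fixed copula $C$, exactly one of the following holds.
\begin{itemize}
\item[(i)] $\sigma(C)>0$, and $\sqrt n\,\{\nu_n-\nu(C)\}\to N(0,\sigma^2(C))$.
Every regular copula is of this kind.
\item[(ii)] $\sigma(C)=0$, $C\notin\{M,W\}$, and
\[
n\{\nu_n-\nu(C)\}\to\beta+\tfrac12\sum_j\lambda_j(N_j^2-1)
\]
in distribution. Here $\beta=\lim n\{E\nu_n-\nu(C)\}$, the $N_j$ are independent
standard normal variables, and the $\lambda_j$ are the eigenvalues of the kernel
$\psi_2$ on $L^2(C)$. The limit is neither constant nor normal.
\item[(iii)] $C=M$ or $C=W$, and $\nu_n=\nu(C)=\pm1$ almost surely.
\end{itemize}
All three cases occur for each measure and each $p$.
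\end{corollary}

\begin{proof}
The convergence in (i) is classical and follows from \eqref{hoeff} and
\eqref{moments}. The claim about regular copulas is Theorem~\ref{atomic}.

In case (ii), $\beta$ exists because $n\{E\nu_n-\nu(C)\}$ is a bounded rational
function of $n$. For a square integrable symmetric kernel with zero conditional
means, $n^{-1}\sum_{i<j}\psi_2(Z_i,Z_j)$ converges in distribution to
$\frac12\sum_j\lambda_j(N_j^2-1)$ \cite[Section 5.5.2]{Serfling}. So
\eqref{hoeff} gives the limit. Its variance is
$\frac12\|\psi_2\|^2=\lim n^2\var\nu_n$, which is positive by
Theorem~\ref{rigid}. It is not normal, by Lemma~\ref{heavy}.
Example~\ref{shift} shows that this case occurs. Case (iii) is immediate from
\eqref{def}.
\end{proof}

\section{Positively Quadrant Dependent Alternatives}
The tests of independence in \cite{SDA} are directed against copulas $C\ge\Pi$.
For these copulas the asymptotic variance has a uniform lower bound.

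\begin{theorem}\label{pqd}
If $C\ge\Pi$, then $\sigma(C)\ge c\{1-\nu(C)\}^2$. Hence
$\sqrt n\,\{\nu_n-\nu(C_n)\}/\sigma(C_n)\to N(0,1)$ along every sequence
$C_n\ge\Pi$ with $n\{1-\nu(C_n)\}^4\to\infty$.
\end{theorem}

\begin{proof}
Let $z_0=(0,0)$ for the lower type and $z_0=(1,1)$ for the upper type. An
observation at $z_0$ has the largest $x$ and the largest $y$, so it belongs to no
tuple \eqref{tuple} with distinct indices. Thus $h(z_0,Z_2,\dots,Z_m)=1$ almost
surely, and $\psi_1(z_0)=m\{1-\nu(C)\}$. By the Lipschitz bound,
$\psi_1\ge1-\nu(C)$ on the square of side $\epsilon=c\{1-\nu(C)\}$ at the corner
$z_0$. Since $C\ge\Pi$, this square has mass at least $\epsilon^2$. The bound on
$\sigma$ follows, and Theorem~\ref{main}(b) gives the rest.
\end{proof}

This covers the local Cuadras--Aug\'e alternatives in the efficiency calculations
of \cite{SDA}, although those copulas are not regular. Closer to $M$, the
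criterion \eqref{crit} gives exact thresholds.

\begin{example}
Let $C_n$ be the normal copula with correlation $\varrho_n\in[0,1)$. We show that
each WRC measure is asymptotically normal if and only if
\[
n^4(1-\varrho_n)\to\infty .
\]
With $\delta=(1-\varrho_n^2)^{1/2}$, this condition is $n^2\delta\to\infty$.
Represent the data as $(\xi_i,\varrho_n\xi_i+\delta\varepsilon_i)$, with
independent standard normal $\xi_i$ and $\varepsilon_i$. We have $C_n\ge\Pi$ and
$\kappa=\pi^{-1}\arcsin\delta\le\delta$.

The event
\[
|\xi_1|\le1,\qquad\xi_1<\xi_2<\xi_1+\delta,\qquad\varepsilon_1>\varepsilon_2+1
\]
has probability at least $c\delta$ and makes the first two observations
discordant. Require $p-1$ further observations to have $\xi>2$ (lower type) or
$\xi<-2$ (upper type). By \eqref{tuple}, this shows that $Ef(Z_I)\ge c\delta$ for
$|I|=p+1$. Placing one more observation between $\xi_1$ and $\xi_2$ shows that
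$Ef(Z_I)\ge c\delta^2$ for $|I|=m$. Therefore, for large $n$,
\[
1-\nu(C_n)\ge c\delta^2,\qquad\theta\ge cn^p\delta(1+n\delta).
\]
When $\delta$ is small, Lemma~\ref{mom} also gives $\theta\le K\sqrt\delta\,s$.

Suppose that $n^2\delta$ is bounded along a subsequence. There $EF=n\theta=O(s)$.
Since $F\ge0$, the variable $(F-EF)/s$ is bounded below and cannot converge to
$N(0,1)$.

Suppose now that $n^2\delta\to\infty$. Along the indices with
$\delta\ge n^{-1/9}$, Theorem~\ref{pqd} gives $n\sigma^2(C_n)\to\infty$, and
Theorem~\ref{main}(b) applies. So assume $\delta<n^{-1/9}$. Then
$s\ge cn^p\sqrt\delta\,(1+n\delta)$. Let $N_i\ge|R_i-S_i|$ be the number of
observations discordant with the $i$th. Discordance requires
$\varrho_n|\xi_i-\xi_j|\le\delta|\varepsilon_i-\varepsilon_j|$. Given the $i$th
observation, $N_i$ is therefore binomial with success probability at most
$K\delta(1+|\varepsilon_i|)$. Its factorial moment of order $40$ gives
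$E(N_i-40)_+^{40}\le K(n\delta)^{40}$. Summing over $i$, we obtain
\[
\|B\|\le Kn^{p-1}\big(E\max_iN_i^4\big)^{1/2}
\le Kn^{p-1}\big(1+n^{1/20}(n\delta)^2\big).
\]
Hence $\|B\|/s\le K\{(n^2\delta)^{-1/2}+n^{1/20}\sqrt\delta\}\to0$, which is
\eqref{crit}.

In this example $\sigma^2(C_n)\le K\kappa\le K\delta$. For $\delta=n^{-3/2}$ the
measures are thus asymptotically normal although $n\sigma^2(C_n)\to0$. So the
restriction $\limsup|\nu(C_n)|<1$ in Theorem~\ref{main}(b) cannot be dropped.
\end{example}

\section{Discussion}
The limit theorem of \cite{SDA} concerns one regular copula at a time and does
not say whether the limiting variance is positive. We have shown that it is
positive under their hypothesis, found the limit law for every other copula, and
characterized asymptotic normality along all sequences of copulas. The proofs use
two features of the WRC measures. They are nonnegative counts of rank patterns of
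bounded size, and their population weights have the additive form $a(u)+b(v)$.
We have kept $p$ fixed, assumed continuous margins, and given no rate of
convergence under \eqref{crit}. It would also be of interest to describe
explicitly all the copulas in case (ii) of Corollary~\ref{fixed}.

\begin{thebibliography}{99}\small
\bibitem{BCJ} B. B. Bhattacharya, A. Chatterjee and S. Janson, Fluctuations of
subgraph counts in graphon based random graphs, \emph{Combin. Probab. Comput.}
32 (2023), 428--464.
\bibitem{Blest} D. C. Blest, Rank correlation: an alternative measure,
\emph{Aust. N. Z. J. Stat.} 42 (2000), 101--111.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration
Inequalities}, Oxford University Press, 2013.
\bibitem{Chan} T. F. N. Chan, D. Kr\'al', J. A. Noel, Y. Pehova, M. Sharifzadeh
and J. Volec, Characterization of quasirandom permutations by a pattern sum,
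\emph{Random Structures Algorithms} 57 (2020), 920--939.
\bibitem{Chatterjee} S. Chatterjee, Fluctuations of eigenvalues and second order
Poincar\'e inequalities, \emph{Probab. Theory Related Fields} 143 (2009), 1--40.
\bibitem{deJong} P. de Jong, A central limit theorem for generalized multilinear
forms, \emph{J. Multivariate Anal.} 34 (1990), 275--289.
\bibitem{delaPena} V. H. de la Pe\~na, Decoupling and Khintchine's inequalities
for $U$-statistics, \emph{Ann. Probab.} 20 (1992), 1877--1892.
\bibitem{FMN} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali, Graphons, permutons
and the Thoma simplex: three mod-Gaussian moduli spaces, \emph{Proc. London Math.
Soc.} 121 (2020), 876--926.
\bibitem{GP} C. Genest and J.-F. Plante, On Blest's measure of rank correlation,
\emph{Canad. J. Statist.} 31 (2003), 35--52.
\bibitem{Hall} P. Hall, Central limit theorem for integrated square error of
multivariate nonparametric density estimators, \emph{J. Multivariate Anal.} 14
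(1984), 1--16.
\bibitem{HPS} J. Hladk\'y, C. Pelekis and M. \v{S}ileikis, A limit theorem for
small cliques in inhomogeneous random graphs, \emph{J. Graph Theory} 97 (2021),
578--599.
\bibitem{Hoeffding} W. Hoeffding, A class of statistics with asymptotically
normal distribution, \emph{Ann. Math. Statist.} 19 (1948), 293--325.
\bibitem{McLeish} D. L. McLeish, Dependent central limit theorems and invariance
principles, \emph{Ann. Probab.} 2 (1974), 620--628.
\bibitem{Pinelis} I. Pinelis, On the non-degeneracy of Kendall's and Spearman's
correlation coefficients, arXiv:0711.3400.
\bibitem{PWW} M.-O. Pohle, J.-L. Wermuth and C. H. Wei\ss, Asymptotic inference
for rank correlations, arXiv:2512.14609.
\bibitem{RSZ} F. H. Ruymgaart, G. R. Shorack and W. R. van Zwet, Asymptotic
normality of nonparametric tests for independence, \emph{Ann. Math. Statist.} 43
(1972), 1122--1135.
\bibitem{SDA} M. Sanatgar, A. Dolati and M. Amini, A general class of weighted
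rank correlation measures, arXiv:2001.07298.
\bibitem{Segers} J. Segers, Asymptotics of empirical copula processes under
non-restrictive smoothness assumptions, \emph{Bernoulli} 18 (2012), 764--782.
\bibitem{Serfling} R. J. Serfling, \emph{Approximation Theorems of Mathematical
Statistics}, Wiley, 1980.
\end{thebibliography}

\end{document}
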